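# Sparse optimal controls of viscous Cahn–Hilliard systems with logarithmic potential need not converge to an optimal measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sparse optimal control of a three-dimensional viscous Cahn–Hilliard system with singular potential, in which the control acts through the actuator equation $\gamma\partial_tw+w=u$. When the Tikhonov term and the control bounds are removed, one expects the optimal controls to converge to an optimal Radon measure. We show that there may be none. For all admissible domains, potentials, coefficients and initial data, and for a sparsity parameter that is small relative to the distributed tracking weight, we construct targets, separated from the pure phases, for which no measure attains the infimum. The optimal controls then converge weakly star to a smooth function that is not optimal. The optimal states converge to the solution of a different system, which contains a capacitary feedback term. For radial data in a ball and an open set of radial targets, all global minimizers are nonradial and violate the known second-order sufficient condition once the Tikhonov parameter is small and the bounds are wide. For arbitrary targets, we derive a nonlinear necessary condition for bounded $L^1$-local minimizers of the limit problem.

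**Key words:** viscous Cahn–Hilliard equation, singular potential, sparsity, measure controls, nonexistence, homogenization.

## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain with boundary $\Gamma$ of class $C^2$, let $T>0$, and write $Q_t=\Omega\times(0,t)$, $Q=Q_T$, $\Sigma=\Gamma\times(0,T)$. Colli, Sprekels and Tröltzsch [10] studied the following problem, which we state with symmetric bounds.

**(CP)** Minimize
$$J(\varphi)+\kappa\iint_Q|u|+\frac{b_3}2\iint_Q|u|^2,\qquad J(\varphi):=\frac{b_1}2\iint_Q|\varphi-\varphi_Q|^2+\frac{b_2}2\int_\Omega|\varphi(T)-\varphi_\Omega|^2,\tag{1.1}$$
subject to
$$\partial_t\varphi-\Delta\mu=0\quad\text{in }Q,\tag{1.2}$$
$$\tau\partial_t\varphi-\Delta\varphi+f'(\varphi)=\mu+w\quad\text{in }Q,\tag{1.3}$$
$$\gamma\partial_tw+w=u\quad\text{in }Q,\tag{1.4}$$
$$\partial_{\mathbf n}\mu=\partial_{\mathbf n}\varphi=0\quad\text{on }\Sigma,\tag{1.5}$$
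$$\varphi(0)=\varphi_0,\quad w(0)=w_0\quad\text{in }\Omega,\tag{1.6}$$
and to $|u|\le R$ a.e. in $Q$.

Here $b_1,b_2\ge0$, $b_3,\kappa,R>0$, $\varphi_Q\in L^2(Q)$ and $\varphi_\Omega\in H^1(\Omega)$. The order parameter $\varphi$ takes values in $(-1,1)$, and $\mu$ is the chemical potential. The model potential is
$$f_{\log}(r)=c_1\big((1+r)\ln(1+r)+(1-r)\ln(1-r)\big)-c_2r^2,\qquad c_1>0.$$
Equation (1.4) describes an actuator with relaxation time $\gamma(x)$.

The use of $L^1$ costs in the control of partial differential equations goes back to [18]. First- and second-order optimality conditions for (CP) were proved in [10] by the method of [6]. A tumor growth model and the nonviscous system are treated in [17] and [9].

The Tikhonov term and the bounds make the admissible controls weakly compact. Without them, the standard remedy is to admit Radon measures as controls; see [4, 8] for linear and [5] for subcritical semilinear equations. The closest result to ours is due to Ponce and Wilmet [16]. They proved that an optimal measure exists for $-\Delta y+g(y)=u$ with any continuous nondecreasing $g$ vanishing at zero. For such equations, a weakly convergent sequence of controls may lose part of its effect in the limit [1, 13]. However, the control that produces the limit state is never more expensive than the sequence [16, Prop. 2.2]. Nonlinearities with a vertical asymptote are studied in [12].

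We ask whether the optimal controls of (CP) likewise converge to an optimal measure as $b_3\searrow0$ and $R\to\infty$. The answer is no. For all data satisfying (A1)–(A2) below, $b_1>0$ and small $\kappa/b_1$, Theorem 4.2 gives targets for which the limit problem has no solution. The optimal controls converge weakly star to some $u^*\in C_c^\infty(Q)$. If $w_0=0$ and $w^*$ solves (1.4) for $u^*$, then the optimal states converge to the solution of (1.2) coupled with
$$\tau\partial_t\varphi-\Delta\varphi+f'(\varphi)=\mu+\min\{w^*,\theta(1-\varphi)\}\tag{1.7}$$
for a constant $\theta>0$. This is not the state associated with $u^*$.

The reason is an interaction of the singular potential with the actuator. A forcing placed on a sphere of small radius $\rho$ can emit a flux of at most about $4\pi\rho(1-\varphi)$, and $f'$ absorbs the excess. Many such spheres, with capacity $\theta$ per unit volume, produce (1.7). Without (1.4), one would simply not pay for the absorbed part. With (1.4), a forcing that has been built up decays only at the rate $1/\gamma$, and reducing it faster costs additional control. The spheres perform this reduction for free as $\varphi$ rises.

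The critical scaling and the corrector that we use are those of Cioranescu and Murat [7]. Related nonlinear terms arise in limits of obstacle problems [11], and capacitary terms cause nonexistence in shape optimization [3]. To our knowledge, it has not been observed that an actuator equation makes this phenomenon destroy the existence of sparse optimal controls. Our targets are specially constructed. We do not claim that nonexistence is stable under their perturbation, and we do not determine the full relaxation of the problem.

Section 2 provides estimates for the state system that depend only on the total variation of the control. Section 3 derives the feedback term. Section 4 contains the nonexistence theorem, its consequences for (CP), and the necessary condition.

We write $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $W=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}\subset C(\overline\Omega)$. The symbol $\|\cdot\|_p$ is the $L^p$ norm over $\Omega$ or $Q$. The symbol $\|\cdot\|$ is the total variation norm on $\mathcal M(\overline\Omega)$ or $\mathcal M(\overline Q)$, which equals the $L^1$ norm for functions. On functions with zero mean, $\mathcal N$ is the inverse of the Neumann operator $-\Delta$, and $|y|_*^2:=\tau\|y\|_2^2+\int_\Omega y\,\mathcal Ny$. Constants $C$ may change from line to line and depend only on quantities that are fixed at that point.

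## 2 General assumptions and the state system

Throughout, we make the assumptions under which the optimality conditions of [10] hold.

**(A1)** $f=f_1+f_2$. The function $f_1:\mathbb R\to[0,+\infty]$ is convex and lower semicontinuous, $f_1(0)=0$, $f_1\in C^5(-1,1)$, and $f_1'(r)\to\pm\infty$ as $r\to\pm1$. The function $f_2$ has a Lipschitz derivative on $\mathbb R$ and belongs to $C^5[-1,1]$.

**(A2)** $\tau>0$, $\gamma\in W^{2,\infty}(\Omega)$ with $\gamma\ge\gamma_0>0$, $w_0\in L^\infty(\Omega)$, and $\varphi_0\in W$ with $\|\varphi_0\|_\infty<1$.

Let $m_0$ be the mean value of $\varphi_0$. The solution of (1.4) is
$$w=w^0+\Lambda u,\qquad w^0=w_0e^{-t/\gamma},\qquad \Lambda u(x,t)=\frac1{\gamma(x)}\int_0^te^{-(t-s)/\gamma(x)}u(x,s)\,ds .$$

**Theorem 2.1** ([10, Thm. 2.2]). *For $u\in L^2(Q)$, the system (1.2)–(1.6) has a unique strong solution, with*
$$\varphi\in W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W)\subset C(\overline Q),\qquad \mu\in L^\infty(0,T;W).$$
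*These norms are bounded in terms of $\|u\|_2$. If $w\in L^\infty(Q)$, then $\|\varphi\|_\infty\le r_0$ for some $r_0<1$ determined by bounds for $\|u\|_2$ and $\|w\|_\infty$.*

The last assertion is stated in [10] for bounded $u$. Its proof, which tests (1.3) by $(|\varphi|-r_0)^+\operatorname{sign}\varphi$, uses only a bound for $\mu+w$.

If $y$ has zero mean and $\partial_ty=\Delta\nu$ with Neumann conditions, then
$$\int_\Omega(\tau\partial_ty-\nu)\,y=\frac12\frac d{dt}|y|_*^2.\tag{2.1}$$
This identity and the usual energy estimate give, for strong solutions,
$$\|\varphi_1(t)-\varphi_2(t)\|_2^2\le C\iint_{Q_t}|w_1-w_2|^2,\qquad \|\partial_t\varphi\|_2\le C(1+\|w\|_2).\tag{2.2}$$

For $u\in\mathcal M(\overline Q)$, define $\Lambda u(t)\in\mathcal M(\overline\Omega)$ by
$$\langle\Lambda u(t),v\rangle=\int_{\overline\Omega\times[0,t]}\gamma^{-1}e^{-(t-s)/\gamma}\,v(x)\,du(x,s).$$
Then $(\Lambda u)^\pm\le\Lambda(u^\pm)$, and for $\zeta\in C(\overline Q)$
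$$\int_0^T\langle\Lambda u,\zeta\rangle=\int\Lambda^*\zeta\,du,\qquad \Lambda^*\zeta(x,s):=\int_s^T\gamma^{-1}e^{-(t-s)/\gamma}\zeta(x,t)\,dt .$$
Extended by zero to negative times, the kernel has variation at most $2/\gamma_0$ in time. Hence
$$\|\Lambda u(t)\|\le\frac{\|u\|}{\gamma_0},\qquad \int_0^{T-h}\|\Lambda u(t+h)-\Lambda u(t)\|\,dt\le\frac{2h}{\gamma_0}\|u\|.\tag{2.3}$$

We call $\varphi\in C([0,T];H)$ a *weak solution* if $\varphi(0)=\varphi_0$, $|\varphi|<1$ a.e., $f'(\varphi)\in L^1(Q)$, and there is some $\mu\in L^1(0,T;H)$ such that, for every $v\in W$,
$$\frac d{dt}\int_\Omega\varphi v=\int_\Omega\mu\Delta v,\qquad \tau\frac d{dt}\int_\Omega\varphi v-\int_\Omega\varphi\Delta v+\int_\Omega f'(\varphi)v=\int_\Omega\mu v+\langle w,v\rangle\tag{2.4}$$
in $\mathcal D'(0,T)$. Following [1], we call a measure *good* if it admits a weak solution. The set $\mathcal G$ of good measures contains $L^2(Q)$.

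The Neumann resolvent $K_\delta=(I-\delta\Delta)^{-1}:H\to W$ is symmetric, preserves positivity, and fixes constants. By transposition, it maps $\mathcal M(\overline\Omega)$ continuously into $H$, and $\|K_\delta\nu\|_1\le\|\nu\|$. We use it to prove an inequality of Kato type.

**Lemma 2.2.** *Let $y\in C([0,T];H)\cap L^\infty(Q)$ solve $\tau\partial_ty-\Delta y=G+\nu$ when tested with elements of $W$. Here $G\in L^1(Q)$, and $\nu(t)$ is a bounded, weakly star measurable family in $\mathcal M(\overline\Omega)$. Let $j\in C^2(\mathbb R)$ be convex with $-c_-\le j'\le c_+$ on $[-\|y\|_\infty,\|y\|_\infty]$, where $c_\pm\ge0$. Then $y\in L^2(0,T;V)$, and for $0\le\zeta\in C^1([0,T];W)$ and $s<t$,*
$$\tau\Big[\int_\Omega\zeta j(y)\Big]_s^t+\int_s^t\!\!\int_\Omega\zeta j''(y)|\nabla y|^2\le\int_s^t\!\!\int_\Omega\big((\tau\partial_t\zeta+\Delta\zeta)j(y)+\zeta j'(y)G\big)+\int_s^t\langle c_+\nu^++c_-\nu^-,\zeta\rangle .$$

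*Proof.* The function $y_\delta=K_\delta y$ lies in $W^{1,1}(0,T;H)\cap C([0,T];W)$ and satisfies $|y_\delta|\le\|y\|_\infty$. It solves the equation with right-hand side $K_\delta(G+\nu)$. Multiply by $\zeta j'(y_\delta)$ and note that
$$\int_\Omega\zeta j'(y_\delta)K_\delta\nu\le\langle c_+\nu^++c_-\nu^-,K_\delta\zeta\rangle .$$
The choice $j(r)=r^2$, $\zeta=1$ bounds $y_\delta$ in $L^2(0,T;V)$. Thus $y$ belongs to this space, and $y_\delta\to y$ in it. Since $K_\delta G\to G$ in $L^1(Q)$ and $K_\delta\zeta\to\zeta$ uniformly, we may let $\delta\searrow0$. ∎

**Theorem 2.3.** *Every $u\in\mathcal G$ has exactly one weak solution $\varphi=\mathcal S(u)$. With $C$ independent of the controls,*
$$\|\mathcal S(u_1)-\mathcal S(u_2)\|_{C([0,T];L^1(\Omega))}\le C\|u_1-u_2\|,\tag{2.5}$$
$$\sup_{s\ne t}\frac{\|\varphi(t)-\varphi(s)\|_1}{|t-s|}+\|\varphi\|^2_{L^\infty(0,T;V)}+\|f'(\varphi)\|_{L^\infty(0,T;L^1(\Omega))}+\|\mu\|_{L^\infty(0,T;H)}\le C(1+\|u\|).\tag{2.6}$$

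*Proof.* Put $K=K_\tau$. Eliminating the time derivative from (2.4) and taking $v=Kz$, $z\in H$, we find
$$\mu=\frac{\varphi-K\varphi}\tau+K(f'(\varphi)-w),\qquad \tau\partial_t\varphi-\Delta\varphi=(I-K)\Big(w-f'(\varphi)+\frac\varphi\tau\Big).\tag{2.7}$$
A reformulation of this kind is classical for the viscous diffusion equation [15].

**First estimate.** We use the $L^1$ argument of [2]. Consider two solutions with arbitrary initial values and forcings. Set $y=\varphi_1-\varphi_2$ and $\xi=f_1'(\varphi_1)-f_1'(\varphi_2)$. By monotonicity,
$$\int_\Omega\operatorname{sign}(y)\,(I-K)\xi\ge\|\xi\|_1-\|K\xi\|_1\ge0 .$$
Apply Lemma 2.2 to the difference of the equations in (2.7), with $\zeta=1$ and $j(r)=(r^2+\varepsilon^2)^{1/2}$, and let $\varepsilon\searrow0$. Gronwall's lemma gives
$$\|y(t)\|_1\le C\Big(\|y(0)\|_1+\int_0^t\|w_1-w_2\|\Big).\tag{2.8}$$
This proves uniqueness and (2.5).

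**Second estimate.** The function $\varphi_0$ is a stationary solution for the forcing $f'(\varphi_0)-\Delta\varphi_0$. So (2.8) and (2.3) yield $\|\varphi(h)-\varphi_0\|_1\le C(1+\|u\|)h$. Applying (2.8) to $\varphi(\cdot+h)$ and $\varphi$, and using (2.3) again, we obtain the Lipschitz bound in (2.6).

**Third estimate.** By (2.4), the mean of $\varphi$ is conserved, and $\partial_t\mathcal N(\varphi-m_0)$ equals the mean of $\mu$ minus $\mu$. Lemma 2.2 with $j(r)=(r-m_0)^2/2$, $\zeta=1$, $G=\mu-f'(\varphi)$ and $\nu=w$ therefore gives
$$\int_s^t\!\!\int_\Omega\big(|\nabla\varphi|^2+f'(\varphi)(\varphi-m_0)\big)\le-\frac12\Big[|\varphi-m_0|_*^2\Big]_s^t+2\int_s^t\|w\|.$$
Both $\varphi-m_0$ and $\mathcal N(\varphi-m_0)$ are bounded by a fixed constant. Hence the bracket is at most $C\|\varphi(t)-\varphi(s)\|_1$ in modulus, and the right-hand side is at most $C(1+\|u\|)(t-s)$.

Since $|m_0|<1$, we have $f'(r)(r-m_0)\ge\delta_0|f'(r)|-C$ for some $\delta_0>0$ (cf. [14]). Dividing by $t-s$ gives the bounds for $\varphi$ and $f'(\varphi)$. The bound for $\mu$ follows from (2.7). ∎

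Next, we estimate the singular part of $f'(\varphi)$ locally by the control. Let $\sigma>0$ satisfy $\|\varphi_0\|_\infty\le1-3\sigma$. By cutting off $f_1'$, we can write
$$f'=g+\beta,\qquad g\in C^2[-1,1],\qquad r\beta(r)\ge0,\qquad \beta=0\ \text{ on }[-1+\sigma,1-\sigma].$$
Let $\mathcal Z$ be the set of finite sums of functions $\alpha(t)\eta(x)^2$, where $0\le\alpha\in C^1[0,T]$, $\alpha(T)=0$, and $0\le\eta\in W^{2,\infty}(\Omega)$ has compact support.

**Lemma 2.4.** *Let $\zeta\in\mathcal Z$, $u\in\mathcal G$ with $\|u\|\le M$, $\varphi=\mathcal S(u)$, and $E=\{|\varphi|>1-2\sigma\}\subset Q$. Then*
$$\iint_Q\zeta\,\beta^\pm(\varphi)\le\int\Lambda^*\zeta\,du^\pm+C_{M,\zeta}|E|.\tag{2.9}$$
*The integral on the right can be omitted if $\zeta$ is supported in $B\times[0,T]$ and $u\in L^2(Q)$ satisfies $\|u\|_{L^2(B\times(0,T))}\le M$.*

*Proof.* It suffices to treat the upper sign and $\zeta=\alpha\eta^2$. Choose a nondecreasing $h\in C^1(\mathbb R)$ with $h=0$ on $(-\infty,1-2\sigma]$ and $h=1$ on $[1-\sigma,\infty)$. Apply Lemma 2.2 on $(0,T)$ with
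$$j(r)=\int_0^rh^3,\qquad G=\mu+w^0-f'(\varphi),\qquad \nu=\Lambda u .$$
The boundary terms vanish, $h^3\beta=\beta^+$, and $j(\varphi)=h(\varphi)=0$ outside $E$. Thus
$$\iint_Q\zeta\beta^+(\varphi)+3\iint_Q\zeta h^2h'|\nabla\varphi|^2\le\iint_Q\zeta h^3|\mu|+C|E|+\int\Lambda^*\zeta\,du^+,$$
where $h$ and $h'$ are evaluated at $\varphi$.

Fix $t$, let $E_t$ be the section of $E$, and put $z=\eta h^2$. Then
$$\|z\|_V^2\le C\int_\Omega\eta^2h^2h'|\nabla\varphi|^2+C|E_t|.$$
By (2.6) and $V\subset L^6(\Omega)$, for every $\varepsilon>0$,
$$\int_\Omega\eta^2h^3|\mu|\le C\|\mu\|_2\Big(\int_\Omega z^3\Big)^{1/2}\le C_M\|z\|_V^{3/2}|E_t|^{1/4}\le\varepsilon\|z\|_V^2+C_{M,\varepsilon}|E_t|.$$
We multiply by $\alpha$, integrate, and absorb the gradient term. This proves (2.9). In the last case of the lemma, $\Lambda u$ is bounded in $L^\infty(0,T;L^2(B))$. It can then be included in $G$ and estimated like $\mu$. ∎

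## 3 Weak limits of the control-to-state operator

For $c\in\mathbb R$ and $|s|\le1$, set
$$\Pi(c,s)=\max\{-1-s,\min\{c,1-s\}\}.$$
Thus $s+\Pi(c,s)$ is the projection of $s+c$ onto $[-1,1]$. The function $\Pi$ is Lipschitz continuous, $|\Pi|\le2$, and $\Pi(0,s)=0$.

**Theorem 3.1.** *Let $\theta>0$ and $v\in L^\infty(Q)$. Let $k\in C^1(\overline Q)$ vanish outside a compact subset of $\Omega\times[0,T]$.*

(i) *The system (1.2), (1.3), (1.5), $\varphi(0)=\varphi_0$, with the feedback law*
$$w=w^0+\Lambda v+\theta\,\Pi(\Lambda k,\varphi),\tag{3.1}$$
*has a unique strong solution $\varphi^\theta$. It equals $\mathcal S(\tilde u)$ for some $\tilde u\in L^2(Q)$. Moreover, $\|\varphi^\theta\|_\infty<1$, and this separation is uniform for $\theta\in(0,1]$.*

(ii) *There are nonnegative $a_\varepsilon\in L^\infty(\Omega)$ such that, as $\varepsilon\searrow0$, we have $\int_\Omega a_\varepsilon\phi\to\int_\Omega\phi$ for all $\phi\in C_c(\Omega)$, and*
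$$\mathcal S(v+\theta ka_\varepsilon)\to\varphi^\theta\quad\text{in }C([0,T];H).$$
*In particular, $\|ka_\varepsilon\|\to\|k\|$.*

*Proof.* Put $c=\Lambda k\in C^1(\overline Q)$.

**Proof of (i).** The set
$$X=\{\psi\in H^1(0,T;H):|\psi|\le1,\ \|\partial_t\psi\|_2\le L\}$$
is closed in $C([0,T];H)$. For $\psi\in X$, the function $F=\theta\Pi(c,\psi)$ lies in $H^1(0,T;H)$ and vanishes at $t=0$. Hence $F=\Lambda(\gamma\partial_tF+F)$.

Since $|F|\le2\theta$, (2.2) shows that $\psi\mapsto\mathcal S(v+\gamma\partial_tF+F)$ maps $X$ into itself for large $L$, and that some power of this map is a contraction. The fixed point is the required solution. Uniqueness, also on every interval $[0,t]$, follows from (2.2). For $\theta\le1$, the bounds for $\|\tilde u\|_2$ and $\|w\|_\infty$ are uniform, so Theorem 2.1 gives the separation.

**Construction of $a_\varepsilon$.** Let $\rho=\theta\varepsilon^3/(4\pi)$. We define $\varepsilon\mathbb Z^3$-periodic functions $a_\varepsilon$ and $\ell_\varepsilon$ with mean value one. In the cell centered at the origin, they are multiples of the indicator functions of
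$$\{\rho<|x|<(1+\varepsilon)\rho\}\qquad\text{and}\qquad\{|x|<\varepsilon/2\},$$
respectively. Then $\ell_\varepsilon\le6/\pi$, and $\ell_\varepsilon\to1$ weakly in $H$, hence strongly in $V^*$.

In each cell, let $z_\varepsilon$ be the Newtonian potential of the part of $\theta(a_\varepsilon-\ell_\varepsilon)$ lying in that cell. By Newton's theorem it vanishes outside the inscribed ball. So $-\Delta z_\varepsilon=\theta(a_\varepsilon-\ell_\varepsilon)$ in $\mathbb R^3$.

The shell carries the charge $4\pi\rho$. Its potential is at most $\min\{1,\rho/|x|\}$, and at least $1/(1+\varepsilon)$ for $|x|\le(1+\varepsilon)\rho$. The potential of the ball lies between $0$ and $C\varepsilon^2$. Outside the shell, $z_\varepsilon$ decreases radially to zero. Finally, $|\nabla z_\varepsilon|\le\rho\max\{|x|,\rho\}^{-2}+C\varepsilon$ in the central cell. For small $\varepsilon$ we conclude that
$$0\le z_\varepsilon\le1,\qquad z_\varepsilon\ge1-C\varepsilon\ \text{ on }\{a_\varepsilon>0\},\qquad \|\nabla z_\varepsilon\|_2\le C,\qquad \|\nabla z_\varepsilon\|_{6/5}+\|z_\varepsilon\|_3\to0.\tag{3.2}$$

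**Proof of (ii).** Write $\varphi=\varphi^\theta$, $\varphi_\varepsilon=\mathcal S(v+\theta ka_\varepsilon)$, $d=\varphi_\varepsilon-\varphi$ and $P=\Pi(c,\varphi)$. The function $P$ has compact support in $x$ and belongs to $L^\infty(0,T;W^{1,6}(\Omega))\cap H^1(0,T;H)$. We have
$$\tau\partial_td-(\mu_\varepsilon-\mu)-\Delta d+f'(\varphi_\varepsilon)-f'(\varphi)=\theta(ca_\varepsilon-P).\tag{3.3}$$

Fix $\lambda\in(0,1)$, and put $\psi_\varepsilon=\varphi+\lambda Pz_\varepsilon$ and $y=\varphi_\varepsilon-\psi_\varepsilon$. Since $|\varphi+P|\le1$,
$$|\psi_\varepsilon|\le1-(1-\lambda)(1-\|\varphi\|_\infty).$$
Moreover $|y|\le2$. By (2.6) and (3.2), $y$ is bounded in $L^\infty(0,T;V)$ and $\mu_\varepsilon$ is bounded in $L^\infty(0,T;H)$.

We test (3.3) by $y$ over $Q_t$. The terms $o(1)$ below tend to zero with $\varepsilon$, uniformly in $t$. By (2.1) and an integration by parts in time in $\iint\partial_td\,Pz_\varepsilon$,
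$$\iint_{Q_t}\big(\tau\partial_td-(\mu_\varepsilon-\mu)\big)y=\tfrac12|d(t)|_*^2+o(1).$$
Next, we use the identity
$$\nabla(Pz_\varepsilon)\cdot\nabla y=\nabla z_\varepsilon\cdot\nabla(Py)-y\nabla z_\varepsilon\cdot\nabla P+z_\varepsilon\nabla P\cdot\nabla y .$$
Together with (3.2) and $\ell_\varepsilon\to1$ in $V^*$, it gives
$$\iint_{Q_t}\nabla d\cdot\nabla y=\iint_{Q_t}|\nabla y|^2+\lambda\theta\iint_{Q_t}(a_\varepsilon-1)Py+o(1).$$
Finally, $f'(\psi_\varepsilon)\to f'(\varphi)$ in $L^1(Q)$, so (A1) yields
$$\iint_{Q_t}\big(f'(\varphi_\varepsilon)-f'(\varphi)\big)y\ge-C\iint_{Q_t}d^2+o(1).$$
Collecting terms, we obtain
$$\frac\tau2\|d(t)\|_2^2\le C\iint_{Q_t}d^2+\theta\iint_{Q_t}a_\varepsilon(c-P)y+C(1-\lambda)+o(1),$$
with $C$ independent of $\lambda$.

Since $\varphi+P$ is the projection of $\varphi+c$ onto $[-1,1]$ and $|\varphi_\varepsilon|\le1$, we have $(c-P)(\varphi_\varepsilon-\varphi-P)\le0$. On $\{a_\varepsilon>0\}$, (3.2) then gives
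$$(c-P)y\le(c-P)(1-\lambda z_\varepsilon)P\le C(1-\lambda+\varepsilon).$$
As $a_\varepsilon$ is bounded in $L^1(\Omega)$, Gronwall's lemma shows that $\limsup_{\varepsilon\searrow0}\|d\|^2_{C([0,T];H)}\le C(1-\lambda)$. It remains to let $\lambda\nearrow1$. ∎

## 4 The optimal control problem

Removing the Tikhonov term and the bounds from (CP) leads to the following problem.

**(CP₀)** Minimize $\mathcal J_0(u):=J(\mathcal S(u))+\kappa\|u\|$ over $u\in\mathcal G$.

The next two conditions describe the ingredients of our targets. They do not restrict the data: Lemma 4.7 shows that they can always be met.

**(A3)** The functions $\eta,\tilde\eta\in C_c^\infty(\Omega)$ are nonnegative and have disjoint supports. They satisfy $\eta\le1$, $\int_\Omega\tilde\eta^2=1$ and
$$(T+\|\gamma\|_\infty)\|\tilde\eta\|_\infty^2\int_\Omega\eta^2\le\frac{\gamma_0}2 .$$
We put $D=\{\eta=1\}$.

**(A4)** We have $\theta>0$ and $0<t_0<t_1<T$. The function $0\le u^*\in C_c^\infty(Q)$ is supported in $D\times(0,t_0)$. The inequality $\Lambda u^*\le\theta(1-\mathcal S(u^*))$ holds in $\Omega\times[0,t_1]$, but not in all of $Q$.

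Let $\varphi^*$ be the solution from Theorem 3.1 for $v=0$ and $k=u^*/\theta$. Its forcing is $w^0+F^*$, where
$$F^*=\min\{\Lambda u^*,\theta(1-\varphi^*)\}.$$
Define the open set
$$\mathcal O=\{(x,t)\in Q:\Lambda u^*>\theta(1-\varphi^*)\}.$$
We claim that
$$F^*=\Lambda u^*\ \text{ for }t\le t_1,\qquad \mathcal O\ne\emptyset,\qquad \varphi^*\ne\mathcal S(u^*).\tag{4.1}$$
Indeed, $\mathcal S(u^*)$ solves the feedback system on $[0,t_1]$, so it coincides with $\varphi^*$ there. If $\mathcal O$ were empty, then $\varphi^*=\mathcal S(u^*)$ on $[0,T]$, and the inequality in (A4) would hold in all of $Q$. Finally, $\varphi^*=\mathcal S(u^*)$ would imply $(I-K)(\Lambda u^*-F^*)=0$ by (2.7). Then $\Lambda u^*-F^*$ would be constant in space. It vanishes outside $D$, so $\mathcal O$ would be empty.

We fix $\sigma>0$ with $\|\varphi^*\|_\infty\le1-3\sigma$ and use the corresponding splitting $f'=g+\beta$.

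### 4.1 An adjoint identity

For $\zeta\in\mathcal Z$, put
$$\tilde\zeta(x,t)=\tilde\eta(x)^2\int_\Omega\zeta(\cdot,t),\qquad q=\zeta-\tilde\zeta,\qquad p=\mathcal Nq,$$
$$\Psi_\zeta=-\partial_t(p+\tau q)-\Delta q+f''(\varphi^*)q .$$
Then $\tilde\zeta\in\mathcal Z$ and $\Psi_\zeta\in L^\infty(Q)$.

**Lemma 4.1.** *Let $\zeta\in\mathcal Z$, $u\in\mathcal G$, $\varphi=\mathcal S(u)$ and $y=\varphi-\varphi^*$. Then*
$$\Big|\int\Lambda^*q\,du-\iint_Q\beta(\varphi)q-\iint_QF^*\zeta-\iint_Q\Psi_\zeta y\Big|\le C_\zeta\|y\|_2^2.\tag{4.2}$$
*If $\|u\|\le M$, then also*
$$\int\Lambda^*\zeta\,du^++\int\Lambda^*\tilde\zeta\,du^-\ge\iint_QF^*\zeta+\iint_Q\Psi_\zeta y-C_{M,\zeta}\|y\|_2^2.\tag{4.3}$$

*Proof.* Subtract the equations (2.4) for $\varphi$ and $\varphi^*$. Test the first difference by $p$ and the second by $q$. Since $y(0)=0$ and $p(T)=q(T)=0$, the first gives $\iint_Q(\mu-\mu^*)q=\iint_Qy\,\partial_tp$. Using $\beta(\varphi^*)=0$ and $F^*\tilde\zeta=0$, the second becomes
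$$\int\Lambda^*q\,du-\iint_Q\beta(\varphi)q=\iint_QF^*\zeta-\iint_Q\big(\partial_t(p+\tau q)+\Delta q\big)y+\iint_Q\big(g(\varphi)-g(\varphi^*)\big)q .$$
Taylor's formula for $g$ proves (4.2).

For (4.3), we estimate $-\beta q\le\beta^-\zeta+\beta^+\tilde\zeta$ and apply Lemma 2.4 to both terms. Its remainder is controlled by $|E|\le\sigma^{-2}\|y\|_2^2$. ∎

Now choose a nonincreasing $\chi\in C^2[0,T]$ with $\chi=1$ on $[0,t_0]$, $0<\chi<1$ on $(t_0,t_1)$, and $\chi=0$ on $[t_1,T]$. Set
$$\zeta_0=(\chi-\gamma\chi')\eta^2=\chi\eta^2+(-\chi')(\sqrt\gamma\,\eta)^2\in\mathcal Z,\qquad \Psi=\Psi_{\zeta_0}.$$
Direct integration, (A3) and (4.1) give
$$\Lambda^*\zeta_0=\chi\eta^2,\qquad \Lambda^*\tilde\zeta_0\le\frac12,\qquad \iint_QF^*\zeta_0=\iint_Q\chi\eta^2u^*=\|u^*\|.\tag{4.4}$$

### 4.2 Nonexistence of optimal measures

We shift the target by a multiple of $\Psi$, in the manner of a source condition in inverse problems.

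**Theorem 4.2** (Nonexistence). *Assume (A1)–(A4). There is some $\kappa_0>0$ with the following property. Let $b_1>0$, $b_2\ge0$, $0<\kappa\le\kappa_0b_1$, and*
$$\varphi_Q=\varphi^*+\frac\kappa{b_1}\Psi,\qquad \varphi_\Omega=\varphi^*(T).$$
*Then both targets are bounded in modulus by $1-2\sigma$, and the following assertions hold.*

(i) *Problem (CP₀) has no solution. The infima of $\mathcal J_0$ over $\mathcal G$ and over $L^\infty(Q)$ both equal*
$$j^*=\kappa\|u^*\|+\frac{\kappa^2}{2b_1}\|\Psi\|_2^2 .$$

(ii) *Every minimizing sequence $\{u_n\}\subset\mathcal G$, with states $\varphi_n$, satisfies*
$$u_n\to u^*\ \text{weakly star in }\mathcal M(\overline Q),\qquad \|u_n\|\to\|u^*\|,\qquad \varphi_n\to\varphi^*\ne\mathcal S(u^*)\ \text{in }C([0,T];H).$$

(iii) *For every nonempty open cylinder $B\times I\subset\mathcal O$, we have $\operatorname{ess\,sup}_{B\times I}\varphi_n\to1$. If the $u_n$ belong to $L^2(Q)$, then $\|u_n\|_{L^2(B\times(0,T))}\to\infty$.*

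Thus the states come arbitrarily close to the pure phase in every part of $\mathcal O$, although by (ii) they do so on sets of vanishing volume.

*Proof.* **Lower bound.** For $u\in\mathcal G$, let $y=\mathcal S(u)-\varphi^*$ and
$$e(u)=\int(1-\chi\eta^2)\,du^++\|u^-\|\le\|u\|.$$
We claim that, with $C_*$ independent of $u$,
$$\|u\|\ge\|u^*\|+\frac12e(u)+\iint_Q\Psi y-C_*\|y\|_2^2.\tag{4.5}$$
Put $M=2\|u^*\|+4\|\Psi\|_1$. If $\|u\|\le M$, then (4.5) follows from (4.3) and (4.4). If $\|u\|>M$, then
$$\|u\|\ge\tfrac12e(u)+\|u^*\|+2\|\Psi\|_1,$$
and (4.5) holds because $|y|\le2$.

Choose $\kappa_0$ so that $4\kappa_0C_*\le1$ and $\kappa_0\|\Psi\|_\infty\le\sigma$. We have
$$\frac{b_1}2\|\mathcal S(u)-\varphi_Q\|_2^2=\frac{b_1}2\|y\|_2^2-\kappa\iint_Q\Psi y+\frac{\kappa^2}{2b_1}\|\Psi\|_2^2 .$$
Adding $\kappa$ times (4.5), we obtain
$$\mathcal J_0(u)\ge j^*+\frac{b_1}4\|y\|_2^2+\frac\kappa2e(u)\qquad\text{for all }u\in\mathcal G.\tag{4.6}$$

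**Upper bound.** By Theorem 3.1, the bounded controls $u^*a_\varepsilon$ satisfy
$$\mathcal J_0(u^*a_\varepsilon)\to J(\varphi^*)+\kappa\|u^*\|=j^*.$$
Hence both infima equal $j^*$.

**Proof of (ii).** By (4.6), $\varphi_n\to\varphi^*$ in $L^2(Q)$ and $e(u_n)\to0$. The norms $\|u_n\|$ are bounded. So the Lipschitz bound in (2.6), together with $|\varphi_n|\le1$, gives convergence in $C([0,T];H)$. The convergence of the costs then yields $\|u_n\|\to\|u^*\|$.

Let $u$ be a weak star limit point of $\{u_n\}$. Since $e(u_n)\to0$, the measure $u$ is nonnegative, has mass $\|u^*\|$, and is supported in $D\times[0,t_0]$. Passing to the limit in (4.3), we get
$$\int_0^T\langle\Lambda u,\zeta\rangle\ge\iint_QF^*\zeta\qquad\text{for all }\zeta\in\mathcal Z .$$
Every nonnegative element of $C_c(Q)$ is a uniform limit of elements of $\mathcal Z$. Hence $\Lambda u(t)\,dt-F^*dx\,dt$ is a nonnegative measure carried by $D\times(0,T)$.

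By (4.4), its integral against $\zeta_0$ is $\|u\|-\|u^*\|=0$. Since $\zeta_0>0$ on $D\times[0,t_1)$, it follows from (4.1) that $\Lambda u(t)=\Lambda u^*(t)$ for a.e. $t<t_1$. Every $\phi\in C^1(\overline Q)$ that vanishes for $t\ge t_1$ satisfies $\phi=\Lambda^*(\phi-\gamma\partial_t\phi)$. Therefore $u=u^*$ on $\overline\Omega\times[0,t_1)$, and thus everywhere.

**Proof of (i).** A minimizer $u$ would form a constant minimizing sequence. Then (ii) would give $u=u^*$ and $\mathcal S(u)=\varphi^*$, which contradicts (4.1).

**Proof of (iii).** Take a nonzero $\zeta\in\mathcal Z$ supported in $B\times I$. Let $E_n=\{|\varphi_n|>1-2\sigma\}$, so that $|E_n|\to0$. We know that $\|u_n^-\|\to0$, that $u_n^+\to u^*$ weakly star, and that $\Lambda^*\tilde\zeta$ vanishes on the support of $u^*$. Lemma 2.4 therefore gives
$$\iint_Q|\beta(\varphi_n)|\tilde\zeta\to0,\qquad \iint_Q\beta^-(\varphi_n)\zeta\to0 .$$
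It now follows from (4.2) that
$$\iint_Q\beta^+(\varphi_n)\zeta\to\iint_Q(\Lambda u^*-F^*)\zeta>0.\tag{4.7}$$
If $\varphi_n\le r<1$ on $B\times I$ along a subsequence, then the left-hand side is at most $C|E_n|$ along it. By the last part of Lemma 2.4, the same is true if a subsequence of $\{u_n\}$ is bounded in $L^2(B\times(0,T))$. Both cases contradict (4.7). ∎

**Remark 4.3.** 1. The limit state is attainable, since $\varphi^*=\mathcal S(\tilde u)$ for some $\tilde u\in L^2(Q)$. However, (i) forces $\|\tilde u\|>\|u^*\|=\lim\|u_n\|$. So the lower semicontinuity on which [16] rests fails here.

2. The failure does not depend on our notion of weak solution. Let $\overline{\mathcal S}$ be any single-valued extension of $\mathcal S|_{L^\infty(Q)}$ to a class of measures. Suppose that each $u$ in this class is the weak star limit of bounded controls $u_n$ with $\|u_n\|\to\|u\|$ and $\mathcal S(u_n)\to\overline{\mathcal S}(u)$ in $C([0,T];H)$. The extended problem then has infimum $j^*$. A minimizer would satisfy $u=u^*$ and $\overline{\mathcal S}(u)=\varphi^*$ by (ii), which is impossible.

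3. Some smallness of $\kappa$ is necessary. If the targets take values in $[-1,1]$, then (2.5) gives $|J(\mathcal S(u))-J(\mathcal S(0))|\le C(b_1+b_2)\|u\|$. For $\kappa>C(b_1+b_2)$, zero is therefore the only solution of (CP₀), and of (CP) for all $b_3$ and $R$.

### 4.3 Consequences for the regularized problem

Problem (CP) has a global minimizer for all $b_3,R>0$ [10, Thm. 4.2].

**Corollary 4.4.** *In the setting of Theorem 4.2, let $u_n$ be global minimizers of (CP) with $b_3=b_{3,n}\searrow0$ and $R=R_n\to\infty$. Then assertions (ii) and (iii) hold for $\{u_n\}$.*

*Proof.* For $v\in L^\infty(Q)$ and large $n$, we have $\mathcal J_0(u_n)\le\mathcal J_0(v)+\frac12b_{3,n}\|v\|_2^2$. So $\{u_n\}$ is minimizing for (CP₀). ∎

The main result of [10] is Theorem 4.8 there. It concerns a control that satisfies the first-order conditions, as every global minimizer does. If the second derivative of the smooth part of the reduced cost is positive on all nonzero critical directions, then the cost grows quadratically near this control in $L^2(Q)$. We now show that this coercivity condition can fail at all global minimizers.

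**Corollary 4.5** (Symmetry breaking). *Assume (A1)–(A2). Let $\Omega$ be a ball centered at the origin, and let $\gamma,\varphi_0,w_0$ be radial. Let $b_1>0$, $b_2\ge0$, and let $\kappa/b_1$ be sufficiently small. Then there is a nonempty set of radial targets, relatively open among the radial pairs in $L^2(Q)\times V$, with the following property. For each of these targets, all sufficiently small $b_3$ and all sufficiently large $R$, every global minimizer of (CP) is nonradial, is not isolated in $L^2(Q)$, and violates the coercivity condition.*

*Proof.* By Lemma 4.7, we may take $\eta,\tilde\eta,u^*$ radial. The targets of Theorem 4.2 are then radial, by uniqueness. Let $j_{\rm rad}$ be the infimum of $\mathcal J_0$ over bounded radial controls.

Suppose that $j_{\rm rad}=j^*$, and take a radial minimizing sequence. For radial functions, $\sup_{|x|\ge s}|y|^2\le C_s\|y\|_2\|y\|_V$ for every $s>0$. By (2.6) and (ii), the states converge to $\varphi^*$ uniformly on $\{|x|\ge s\}\times[0,T]$. This contradicts (iii). Hence $j_{\rm rad}>j^*$.

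Since all states are bounded by one, both infima depend continuously on the targets. The strict inequality thus persists for nearby radial targets. For such targets, choose a bounded $v$ with $\mathcal J_0(v)<j_{\rm rad}$. If $b_3$ is small and $R$ is large, then $v$ is admissible for (CP) and has a lower cost than every radial control.

The rotations of a nonradial minimizer form a connected set of minimizers in $L^2(Q)$ with more than one point. So the minimizer is not isolated, and quadratic growth fails. ∎

### 4.4 A necessary optimality condition

We now allow arbitrary $b_1,b_2\ge0$, $\kappa>0$, $\varphi_Q\in L^2(Q)$ and $\varphi_\Omega\in V$. Let $\bar u\in L^\infty(Q)$ and $\bar\varphi=\mathcal S(\bar u)$. By [10, Thm. 4.3], the adjoint system
$$-\partial_t(p+\tau q)-\Delta q+f''(\bar\varphi)q=b_1(\bar\varphi-\varphi_Q),\qquad -\Delta p=q,\qquad (p+\tau q)(T)=b_2(\bar\varphi(T)-\varphi_\Omega)$$
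has a unique solution with $p,q\in L^2(0,T;W)$ and $p+\tau q\in H^1(0,T;H)$. The third adjoint variable of [10] is $r=\Lambda^*q$.

**Theorem 4.6** (Necessary optimality condition). *Assume (A1)–(A2). Suppose that $\bar u\in L^\infty(Q)$ minimizes $\mathcal J_0$ among the bounded controls in some $L^1(Q)$-neighborhood of $\bar u$. Then, for every $x\in\Omega$ and every $k\in C^1[0,T]$,*
$$\kappa\int_0^T|k(t)|\,dt+\int_0^Tq(x,t)\,\Pi\big(\Lambda k(x,t),\bar\varphi(x,t)\big)\,dt\ge0.\tag{4.8}$$

*Proof.* First let $k=k(x,t)$ be as in Theorem 3.1, and take $v=\bar u$. For small $\theta$ and $\varepsilon$, the controls $\bar u+\theta ka_\varepsilon$ lie in the given neighborhood. Letting $\varepsilon\searrow0$, we obtain
$$J(\varphi^\theta)+\kappa\theta\|k\|\ge J(\bar\varphi).$$
By (2.2), $d=\varphi^\theta-\bar\varphi$ is of order $\theta$ in $C([0,T];H)$. The states are uniformly separated from $\pm1$, so $|f'(\varphi^\theta)-f'(\bar\varphi)-f''(\bar\varphi)d|\le Cd^2$. We test the equations for $d$ by $p$ and $q$, and use $q\in L^2(0,T;C(\overline\Omega))$. This gives
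$$J(\varphi^\theta)-J(\bar\varphi)=\theta\iint_Qq\,\Pi(\Lambda k,\bar\varphi)+O(\theta^2).$$
Hence $\kappa\|k\|+\iint_Qq\,\Pi(\Lambda k,\bar\varphi)\ge0$.

Now take $k=\phi(x)k(t)$, where $\phi$ approximates the indicator function of a ball. This shows that the left-hand side of (4.8) has a nonnegative integral over every ball compactly contained in $\Omega$. It is continuous in $x$, so (4.8) follows. ∎

For small $k$, we have $\Pi(\Lambda k,\bar\varphi)=\Lambda k$, and (4.8) reduces to the familiar bound $|r|\le\kappa$. For large $k$, the condition involves the distance of $\bar\varphi$ from the pure phases. For example, suppose that $r(x,s)=-\kappa$. Letting $k$ approach a positive multiple of the Dirac mass at $s$, we find
$$\int_s^Tq(x,t)\Big(\lambda e^{-(t-s)/\gamma(x)}-1+\bar\varphi(x,t)\Big)^+dt\le0\qquad\text{for all }\lambda>0 .$$

It remains to supply the ingredients used in Theorem 4.2.

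**Lemma 4.7.** *For all data satisfying (A1)–(A2), there exist $\eta,\tilde\eta,\theta,t_0,t_1,u^*$ that satisfy (A3)–(A4). If $\Omega$ is a ball centered at the origin, the functions can be chosen radial.*

*Proof.* Choose $\tilde\eta$ first. Then choose $\eta$ supported in a sufficiently small ball disjoint from $\operatorname{supp}\tilde\eta$, and equal to one on a smaller ball. In the radial case, take $\tilde\eta$ supported in an annulus and center the balls at the origin.

Put $\delta=(1-\|\varphi_0\|_\infty)/2$. Choose $0\le\psi\in C_c^\infty(\Omega)$, supported in $D$, with $\max\psi=\delta$ and $|\operatorname{supp}\psi|<(1+m_0)|\Omega|/2$. For $\theta>0$ and $t_1=2t_0\le T/2$, let
$$u^*=\theta\gamma_0\psi(x)\omega(t),\qquad 0\le\omega\in C_c^\infty(0,t_0),\qquad \int\omega=1,$$
and write $\varphi=\mathcal S(u^*)$. With $c_0=\gamma_0\|\gamma\|_\infty^{-1}e^{-T/\gamma_0}$, we have
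$$0\le\Lambda u^*\le\theta\psi\ \text{ in }Q,\qquad \Lambda u^*\ge c_0\theta\psi\ \text{ for }t\ge t_0 .$$

**Choice of $\theta$.** Fix a small $\varepsilon>0$ with $4\varepsilon\int_\Omega\psi\le c_0^2\int_\Omega\psi^2$. By the condition on $|\operatorname{supp}\psi|$, there is some $v\in C^1(\overline\Omega)$ with mean $m_0$, $\|v\|_\infty<1$, and $v\ge1-\varepsilon$ on $\operatorname{supp}\psi$.

Test (1.3) by $\varphi-v$. We use (2.1) and the inequalities
$$\nabla\varphi\cdot\nabla(\varphi-v)\ge-\tfrac14|\nabla v|^2,\qquad f_1'(\varphi)(\varphi-v)\ge f_1'(v)(\varphi-v).$$
They give $\iint_Q\Lambda u^*\,(v-\varphi)\le C$, with $C$ independent of $\theta$ and $t_0$. If $\Lambda u^*\le\theta(1-\varphi)$ held throughout $Q$, it would follow that
$$C\ge\iint_Q\Lambda u^*\Big(\frac{\Lambda u^*}\theta-\varepsilon\Big)\ge\frac{\theta Tc_0^2}4\int_\Omega\psi^2 .$$
We fix $\theta$ so large that this is false.

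**Choice of $t_0$.** As long as $|\varphi|\le1-\delta$, the right-hand side of the evolution equation in (2.7) is bounded by a constant $C_\theta$ independent of $t_0$. On that time interval, the maximum principle gives $|\varphi|\le1-2\delta+C_\theta t/\tau$. Choose $t_0$ so small that $C_\theta t_1<\tau\delta$. Since $\varphi$ is continuous, we then have $|\varphi|\le1-\delta$ on $[0,t_1]$. Therefore $\Lambda u^*\le\theta\delta\le\theta(1-\varphi)$ in $\Omega\times[0,t_1]$, and (A4) holds. ∎
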